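# Sequential Adversarial Balancing: Sharp Error Bounds for VC Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding can be reduced by reweighting a treatment group until no classifier separates it from the target population. The main error bound for this approach requires the outcome regression to be a bounded combination of classifiers, and it does not say what discrepancy or weight variability can be attained. Under strict overlap, and for every classifier family of VC dimension $d$, we construct bounded non-negative weights that use no outcomes and have discrepancy $\tilde O(n^{-1/2-1/(2d)})$. For an arbitrary bounded regression, misspecification enters their bias only through a product of two approximation errors. If the regression and the density ratio have regularities $\alpha$ and $\beta$ relative to the family, the estimation error is $\tilde O(n^{-1/2}+n^{-\gamma})$, where $\gamma=\frac{d+1}{2d}\cdot\frac{\alpha+\beta}{1+\beta}$. For positive regularities the estimator is efficient when $(d+1)\alpha+\beta>d$, a weaker requirement than either the Donsker or the product-rate condition. For $d\ge3$ we show that the exponent is optimal among outcome-free weights of bounded variability. The threshold is optimal among all outcome-free weights, and among all estimators when $\alpha\ge\beta$.

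## 1 Introduction

In observational data, the individuals who received a treatment usually differ from the population in which its effect is of interest. Balancing weights correct this difference. When they are computed from covariates alone, the same weights can serve many outcomes.

Ozery-Flato et al. (2018) proposed to measure the remaining difference with a discriminator from a classifier family $\mathcal H$. Their main theorem bounds the estimation error by the induced discrepancy and the variability of the weights, provided that the outcome regression is a bounded linear combination of classifiers. Two questions remain. How small can the two terms be at the same time? And how far outside this class can the regression lie before root-$n$ estimation fails?

We answer both questions for general VC families. Our weights solve a variational inequality that combines the discriminator's constraints with a feedback term, through which each individual reacts to the imbalance left by the preceding ones. The ordering gives a martingale structure, which controls the discrepancy. It also gives a monotonicity property, which controls misspecification. The weights adapt to the unknown regularities, and no covariate density is assumed to exist.

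## 2 Problem setup

We observe two independent i.i.d. samples. The source sample $(x_i,y_i)_{i=1}^n$ has covariate distribution $P$, outcomes $|y_i|\le M$, and regression $f(x)=\mathbb E[y\mid x]$. The target sample $(x'_j)_{j=1}^{n'}$ has distribution $Q$ and empirical distribution $\hat Q$. We write $Qg=\int g\,dQ$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. The estimand and its weighting estimator are

$$\theta=Qf,\qquad \hat\theta=\frac1n\sum_{i=1}^n w_iy_i .$$

Under strong ignorability, $\theta$ is the mean outcome that the target group would have under the source group's treatment. Taking the two treatment arms as source and target gives the unobserved terms of the usual average treatment effects. Weights are *outcome-free* if they depend on the data only through the covariates.

We assume strict overlap: the density ratio $\rho=dQ/dP$ satisfies $1/B\le\rho\le B$ for a known $B$. The family $\mathcal H$ consists of $\{0,1\}$-valued functions and has VC dimension at most $d$, where $d\ge1$. To avoid questions of measurability we take it to be countable.

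## 3 Background on adversarial balancing

The $\mathcal H$-divergence of the weighted sample (Ben-David et al., 2010) is

$$d_{\mathcal H}(\mathbf w)=2\sup_{h\in\mathcal H}\Big|\frac1n\sum_i w_ih(x_i)-\hat Qh\Big| .$$

Let $C(\mathcal H)$ contain the functions $\sum_jc_jh_j$ with $h_j\in\mathcal H$ and $\sum_j|c_j|\le M$. Theorem 1 of Ozery-Flato et al. (2018) states that for given weights and $f\in C(\mathcal H)$, with probability at least $1-\delta$,

$$|\hat\theta-\hat Qf|\le \frac M2d_{\mathcal H}(\mathbf w)+2M\sqrt{2\|\mathbf w/n\|_2^2\ln(2/\delta)} .\tag{1}$$

For $f\notin C(\mathcal H)$ they add a term that measures the distance from $f$ to this class.

To treat general functions, we define a norm on the linear span of $\mathcal H\cup\{1\}$:

$$\|g\|_{\mathcal H}=\inf\Big\{\sum_j|c_j| : g=\sum_jc_jh_j\ \text{(finite sum)},\ h_j\in\mathcal H\cup\{1\}\Big\}.$$

Note that $\|g\|_\infty\le\|g\|_{\mathcal H}$. Infima over $g$ or $u$ below range over this span. A function $f$ has *regularity* $\alpha\in[0,1]$, with constant $R$, if

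$$\inf_g\big\{\|f-g\|+\lambda\|g\|_{\mathcal H}\big\}\le R\lambda^\alpha\qquad\text{for all }0<\lambda\le1 .\tag{2}$$

These are the interpolation classes used in the theory of greedy learning (Barron et al., 2008). Every bounded function has regularity $0$, and members of $C(\mathcal H)$ have regularity $1$.

## 4 Sequential balancing weights

Fix $\delta\in(0,1)$ and a sufficiently large constant $C_0$ that depends only on $B$. Put

$$m=\min(n,n'),\qquad \ell=C_0\big(d\ln(n+n')+\ln(1/\delta)\big),$$

and assume $m\ge\ell^4$. Define

$$k=\frac m{\ell^2},\qquad \tau^2=\Big(\frac{\ell^4}{m}\Big)^{1/d}\ln m,\qquad \varepsilon=\tau\sqrt{\frac{C_0\ell}{m}} .$$

Since $\ell^4/m\le\tau^2\le\ell/C_0$, we have

$$\ell^2/m\le\varepsilon\le1/\ell .\tag{3}$$

In the upper bounds, $C$ denotes a constant that depends only on $B$, and in particular not on $C_0$ or $d$.

### 4.1 Features induced by the classifiers

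We first use a small pilot part of the source sample to build a feature map $\varphi$ with $\|\varphi(x)\|_2\le1$ for every $x$. Let $L$ be the largest positive integer with $(100\cdot2^L)^d\le m/\ell^4$. If there is none, set $L=0$ and $\varphi=0$. Reserve $L$ batches of $\lceil m/\ell^2\rceil$ source points, which is at most $m/\ell$ points in total.

Let $\bar{\mathcal H}=\mathcal H\cup\{0,1\}$, and let $E_0$ be the whole covariate space. For $r=0,\dots,L-1$, take a fresh batch with empirical distribution $\hat P_r$ and do the following.

1. Equip $\bar{\mathcal H}$ with the distance $\hat P_r(E_r\cap\{h\ne h'\})$. Set $\mathcal N_{r,0}=\{0\}$. For $1\le j\le L-r$, let $\mathcal N_{r,j}$ be a maximal subset whose pairwise distances exceed $2^{-r-j}$.
2. For $j\ge1$, give each $h\in\mathcal N_{r,j}$ a nearest parent $h^-\in\mathcal N_{r,j-1}$. Call $(h-h^-)1_{E_r}$ a *link* of level $j$.
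3. Let $\varphi_r$ be the vector of all links of this round, divided by $\sqrt\Lambda$, where $\Lambda=26L2^{-L}m/\ell^4$. Set $E_{r+1}=\{x\in E_r:\|\varphi_r(x)\|_2>1\}$.

The map $\varphi$ is the concatenation of the vectors $\varphi_r1_{E_r\setminus E_{r+1}}$. We write $K_x(x')=\varphi(x)\cdot\varphi(x')$.

### 4.2 Discrepancy objective

Relabel the remaining source points as $x_1,\dots,x_N$, so that $N\ge n(1-1/\ell)\ge n/2$. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm on these points, normalized by $1/N$. For $v\in\mathbb R^N$, the imbalance left by the first $t$ individuals is

$$Z^v_t(g)=\sum_{s\le t}\big(v_sg(x_s)-\hat Qg\big).$$

The weights that pass the discriminator's test form the compact convex set

$$\mathcal W=\big\{v\in[0,2B]^N:\ |Z_N^v(h)|\le N\varepsilon\ \text{ for all }h\in\mathcal H\cup\{1\}\big\}.$$

With $\kappa=k/N\le1$, define the affine map $F:\mathbb R^N\to\mathbb R^N$ by

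$$F_t(v)=v_t+\kappa Z^v_{t-1}(K_{x_t}).$$

We select $\hat v\in\mathcal W$ such that

$$\langle F(\hat v),v-\hat v\rangle_N\ge0\qquad\text{for all }v\in\mathcal W .\tag{4}$$

When $\varphi=0$, this is the minimum-norm point of $\mathcal W$, as in the stable weights of Zubizarreta (2015).

**Lemma 1.** *For all $v,v'\in\mathbb R^N$,*
$$\langle F(v)-F(v'),v-v'\rangle_N\ge\tfrac12\|v-v'\|_N^2 .$$
*If $\mathcal W$ is non-empty, (4) has a unique solution. It is the limit of the iteration $v\leftarrow\Pi_{\mathcal W}\big(v-\frac{1}{2(1+k)^2}F(v)\big)$, where $\Pi_{\mathcal W}$ is the Euclidean projection.*

All lemmas are proved in the appendix.

### 4.3 Weight learning algorithm

**Algorithm 1: Sequential balancing weights**

1. Build $\varphi$ from the pilot points.
2. If $\mathcal W$ is empty, return uniform weights. Otherwise solve (4).
3. Return $w_t=n\hat v_t/\sum_s\hat v_s$ for $t\le N$, and weight $0$ for the pilot points.

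Finding a violated balance constraint is a weighted 0-1 classification problem, so the discriminator keeps its usual role. The mean of $\hat v$ lies in $[1-\varepsilon,1+\varepsilon]$. Hence the output always satisfies

$$\frac1n\sum_iw_i=1,\qquad 0\le w_i\le8B,\qquad \|\mathbf w/n\|_2^2\le8B/n .\tag{5}$$

## 5 Theoretical results

We start with ideal weights, which use the unknown $\rho$, and show that they belong to $\mathcal W$. We then bound the estimation error by comparing $\hat v$ with these weights. Lower bounds close the section.

### 5.1 The $\mathcal H$-divergence of ideal weights

The quality of the features for a function $\psi$ is measured by

$$\|\psi\|_K^2=\inf_z\big\{\|\psi-z\cdot\varphi\|^2+\|z\|_2^2/k\big\}.$$

This is a norm on $L_2(P)$, and $\|\psi\|_K\le\|\psi\|$.

**Lemma 2.** *With probability at least $1-Le^{-\ell}$, every $g$ in the span of $\mathcal H\cup\{1\}$ satisfies $\|g\|_K\le C\tau\|g\|_{\mathcal H}$.*

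The *ideal weights* $v^*$ are the solution of the triangular system

$$F_t(v^*)=\rho(x_t),\qquad t=1,\dots,N.$$

Write $Z_t=Z_t^{v^*}$. For a random variable $U$, let $|U|_\ell=(\mathbb E[|U|^\ell\mid\text{pilot}])^{1/\ell}$.

**Lemma 3.** *For every fixed bounded function $\psi$ and every $t\le N$,*

$$\frac{|Z_t(\psi)|_\ell}{N}\le C\Big(\sqrt{\frac\ell m}\,\|\psi\|_K+\frac\ell m\|\psi\|_\infty\Big),\qquad |v_t^*-\rho(x_t)|_\ell\le\frac C{\sqrt\ell}.$$

Together, these lemmas show that the ideal weights are feasible.

**Lemma 4.** *With probability at least $1-\delta/4$, the conclusion of Lemma 2 holds, $v^*\in\mathcal W$, and $\max_t|v^*_t-\rho(x_t)|\le C/\sqrt\ell$.*

### 5.2 Bounds for estimation error

The approximation error of the density ratio is $\Delta$, where

$$\Delta^2=\inf_u\big\{\|\rho-u\|^2+\varepsilon\|u\|_{\mathcal H}\big\}.$$

Taking $u=0$ gives $\Delta^2\le B$. Since $\|u\|_{\mathcal H}\ge\|u\|\ge1-\|\rho-u\|$, we also have $\Delta^2\ge\varepsilon-\varepsilon^2/4\ge\varepsilon/2$.

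**Theorem 1.** *Assume the setting of Section 2 and $m\ge\ell^4$. With probability at least $1-\delta$, the weights of Algorithm 1 satisfy*

$$d_{\mathcal H}(\mathbf w)\le8\varepsilon,\qquad \frac1n\sum_i\big(w_i-\rho(x_i)\big)^2\le C\big(\Delta^2+1/\ell\big),\tag{6}$$

$$\Big|\frac1n\sum_iw_if(x_i)-\hat Qf\Big|\le C\mathcal E,\qquad\text{where}\quad \mathcal E=\inf_g\big\{\varepsilon(M+\|g\|_{\mathcal H})+\Delta\|f-g\|\big\},\tag{7}$$

*and*

$$|\hat\theta-\hat Qf|\le C\mathcal E+4M\sqrt{\frac{B\ln(4/\delta)}{n}} .\tag{8}$$

*Proof.* We use the following inequality twice. Fix a bounded function $\psi$ and $a>0$. With probability at least $1-e^{-\ell}$, every $\zeta\in[-2B,2B]^N$ satisfies

$$|\langle\zeta,\psi\rangle_N|\le a\|\zeta\|_N^2+\frac{\|\psi\|^2}{2a}+\frac{C\ell}m\|\psi\|_\infty .\tag{9}$$

Indeed, $|\zeta_t\psi(x_t)|-a\zeta_t^2\le\chi(x_t)$, where $\chi=\min\{\psi^2/(4a),2B|\psi|\}$. By Bernstein's inequality, the empirical mean of $\chi\ge0$ is at most $2P\chi+2\ell\|\chi\|_\infty/N$ with the stated probability.

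Choose deterministic $u$ and $g$ that attain the infima defining $\Delta^2$ and $\mathcal E$ within a factor of two. Work on the event of Lemma 4, and put $\zeta=\hat v-v^*$. Both vectors belong to $\mathcal W$, so $|\zeta_t|\le2B$ and

$$|\langle\zeta,u\rangle_N|\le2\varepsilon\|u\|_{\mathcal H},\qquad|\langle\zeta,g\rangle_N|\le2\varepsilon\|g\|_{\mathcal H}.\tag{10}$$

*Step 1: distance to the ideal weights.* Inequality (4) gives $\langle F(\hat v),\zeta\rangle_N\le0$. By Lemma 1 and (10),

$$\tfrac12\|\zeta\|_N^2\le\langle F(\hat v)-F(v^*),\zeta\rangle_N\le-\langle\rho,\zeta\rangle_N\le2\varepsilon\|u\|_{\mathcal H}+|\langle\zeta,\rho-u\rangle_N| .$$

Apply (9) with $\psi=\rho-u$ and $a=1/4$. Since $\|\rho-u\|_\infty\le B+\|u\|_{\mathcal H}$ and $\ell/m\le\varepsilon\le2\Delta^2$, we obtain

$$\|\zeta\|_N^2\le C\Delta^2.\tag{11}$$

*Step 2: imbalance of $f$.* Decompose

$$\frac{Z_N^{\hat v}(f)}N=\frac{Z_N(f)}N+\langle\zeta,g\rangle_N+\langle\zeta,f-g\rangle_N .$$

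Lemma 2 gives $\|f\|_K\le\|f-g\|+C\tau\|g\|_{\mathcal H}$. Also $\sqrt{\ell/m}\le\sqrt2\Delta$ and $\tau\sqrt{\ell/m}\le\varepsilon$. By Lemma 3 and Markov's inequality, the first term is therefore at most $C\mathcal E$ in absolute value, except with probability $e^{-\ell}$. The second term is bounded by (10). For the third, apply (9) with $\psi=f-g$ and $a=(\|f-g\|+M\varepsilon)/\Delta$, and use (11). Altogether $|Z_N^{\hat v}(f)|/N\le C\mathcal E$.

*Step 3: normalization.* Let $\bar v\in[1-\varepsilon,1+\varepsilon]$ be the mean of $\hat v$. For any function $\psi$,

$$\frac1n\sum_iw_i\psi(x_i)-\hat Q\psi=\frac{Z_N^{\hat v}(\psi)/N+(1-\bar v)\hat Q\psi}{\bar v}.$$

Taking $\psi=f$ proves (7), and taking $\psi\in\mathcal H$ proves $d_{\mathcal H}(\mathbf w)\le8\varepsilon$. The pilot is at most a fraction $1/\ell$ of the sample, and $|w_t-\hat v_t|\le C/\ell$ outside it. The second part of (6) now follows from (11) and Lemma 4.

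*Step 4: outcome noise.* Given all covariates, the weights are fixed and the outcomes are independent. By Hoeffding's inequality, except with probability $\delta/2$,

$$\Big|\frac1n\sum_iw_i\big(y_i-f(x_i)\big)\Big|\le M\sqrt{2\|\mathbf w/n\|_2^2\ln(4/\delta)} .$$

With (5), this proves (8). The total failure probability is at most $\delta/4+3e^{-\ell}+\delta/2\le\delta$. ∎

Under the hypothesis $f\in C(\mathcal H)$ of (1), we have $\mathcal E\le2M\varepsilon$. For fixed $d$ and comparable sample sizes, this is polynomially smaller than $n^{-1/2}$, with no regularity of $\rho$. Without that hypothesis, the approximation error of $f$ is measured in $L_2(P)$ and is multiplied by $\Delta$. This gives the following rates.

**Corollary 1.** *Fix $d,B,M,R$, let $n'\asymp n$, and take $\delta=1/n$. Suppose that $f$ and $\rho$ have regularities $\alpha$ and $\beta$ with constant $R$. Then, uniformly over such distributions,*

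$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}=O\big(n^{-1/2}+n^{-\gamma}\ln^3n\big),\qquad\gamma=\frac{d+1}{2d}\cdot\frac{\alpha+\beta}{1+\beta}.$$

*We have $\gamma>1/2$ exactly when*

$$(d+1)\alpha+\beta>d.\tag{12}$$

*If (12) holds and $\beta>0$, then*

$$\hat\theta-\theta=\frac1n\sum_i\rho(x_i)\big(y_i-f(x_i)\big)+(\hat Q-Q)f+o_P(n^{-1/2}).$$

This is the expansion of an efficient estimator in the nonparametric model (Hahn, 1998).

*Proof.* Use (2) with $\lambda=\varepsilon^{1/(1+\beta)}$. For $\rho$, it gives $\Delta^2=O(\lambda^{2\beta}+\varepsilon\lambda^{\beta-1})=O(\lambda^{2\beta})$. Hence

$$\mathcal E\le M\varepsilon+O(\lambda^\beta)\inf_g\{\lambda\|g\|_{\mathcal H}+\|f-g\|\}=O(\lambda^{\alpha+\beta})=O(n^{-\gamma}\ln^3n).$$

The left side of (7) never exceeds $2M$, so the failure event adds $O(1/n)$ to its second moment. The outcome noise and $(\hat Q-Q)f$ have variances $O(1/n)$, the former by (5). This proves the risk bound.

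If $\beta>0$, then $\Delta\to0$. By (6), the conditional variance of $n^{-1/2}\sum_i(w_i-\rho(x_i))(y_i-f(x_i))$ tends to zero in probability. Together with (7) and $\gamma>1/2$, this proves the expansion. ∎

### 5.3 Lower bounds

Take $n'=n$. Let $\mathcal M$ contain all distributions of Section 2 with $B=2$ and $M=1$ for which $f$ and $\rho$ have regularities $\alpha$ and $\beta$ with $R=4$. The *risk* of an estimator is its worst-case root mean squared error over $\mathcal M$.

**Theorem 2.** *For each $d\ge3$ there is a family $\mathcal H$ of VC dimension at most $d$ with the following properties. Let $\alpha,\beta\in(0,1]$ satisfy $(d+1)\alpha+\beta<d$, and let $V\ge1$. There are $c,\eta>0$ such that, for all large $n$:*

1. *Outcome-free weights with $\sup_{\mathcal M}\mathbb E\|\mathbf w/n\|_2^2\le V/n$ have risk at least $cn^{-\gamma}$.*
2. *All outcome-free weights, of any sign and size, have risk at least $cn^{-1/2+\eta}$.*
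3. *If $\alpha\ge\beta$, every estimator has risk at least $cn^{-1/2+\eta}$.*

The proof is in Appendix B. By (5), Algorithm 1 belongs to the class in part 1, so its rate is optimal there up to logarithms. When $\alpha=\beta$, the root-$n$ threshold over all estimators is $\alpha=d/(d+2)$.

## 6 Related work

Weights that trade imbalance against variability were studied by Zubizarreta (2015) and Bruns-Smith and Feller (2022), and with neural discriminators by Kallus (2020). Hirshberg et al. (2019) proved that minimax linear weights are efficient when the regression belongs to a suitable reproducing kernel Hilbert space. Mou et al. (2023) obtained instance-optimal bounds in such spaces without strict overlap. Hirshberg and Wager (2021) treated general convex Donsker classes by augmenting the weights with an outcome model.

Double machine learning requires the product of two estimation errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). Gu et al. (2026) used adversarial weights to obtain a bound in which the stochastic error of the outcome learner enters squared. Gu (2026) and Hu and Simchi-Levi (2026) developed this approach further for the partially linear model.

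The closest results on thresholds are those of Bradic et al. (2019). They assume that $s$-term approximations of the regression and the weight function have errors $s^{-\xi_1}$ and $s^{-\xi_2}$. For general linear functionals they obtain root-$n$ estimation if $\xi_1>1/2$, which corresponds to the Donsker condition, or if $\xi_1\xi_2>1/4$, which is the product-rate condition. For a known ordered basis, the benchmark is $\xi_1+\xi_2>1/2$ (Robins et al., 2009; Newey and Robins, 2018).

For a VC family, the approximation bound of Makovoz (1996) gives $\xi_1=\alpha\frac{d+1}{2d}$ and $\xi_2=\beta\frac{d+1}{2d}$. In these terms, (12) reads

$$\xi_1+\frac{\xi_2}{d+1}>\frac12 .$$

For $\alpha,\beta\le1$, this region strictly contains the union of the Donsker and product-rate regions. For example, when $\alpha=\beta$, both earlier conditions require $\alpha>d/(d+1)$, whereas (12) requires $\alpha>d/(d+2)$.

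Several tools in our proofs come from other settings. The chaining of nets follows Matoušek (1995), where the exponent $1/2-1/(2d)$ arises in combinatorial discrepancy. The ideal weights follow a least-mean-squares recursion (see Bach and Moulines, 2013), whose feedback resembles the self-balancing walk of Alweiss et al. (2021). The identity behind Lemma 1 also underlies the worst-case analysis of that recursion (Cesa-Bianchi et al., 1996). Removing an observation's influence on its own correction is a central theme of Newey and Robins (2018). Sparse priors of the kind used for Theorem 2 appear in Cai and Guo (2017) and Bradic et al. (2019).

## 7 Discussion

One set of outcome-free weights can have bounded variability, discrepancy below $n^{-1/2}$, and a doubly robust bias bound, for any VC family. The dimension $d$ determines how much the regularity of the density ratio can compensate for a rough outcome regression.

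Unlike (1), our bound concerns particular weights and assumes strict overlap. The constants and logarithmic factors have not been optimized, and we have not evaluated the method empirically. Its computational cost depends on the family, since it requires nets and exact weighted classification. The lower bounds concern a worst-case family. They leave open the cases $d\le2$, equality in (12), and the threshold for estimators that use outcomes when $\alpha<\beta$.

## Appendix A: Proofs of the lemmas

We use three standard results.

**Packing** (Haussler, 1995). For a probability measure $\nu$ and $0<a\le1$, a subset of $\mathcal H$ with pairwise distances $\nu\{h\ne h'\}>a$ has at most $e(d+1)(2e/a)^d$ members. Such a subset of $\bar{\mathcal H}$ therefore has at most $(32/a)^d$ members.

**Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $\hat\nu$ be the empirical distribution of $j$ draws from $\nu$, and consider a class of sets with growth function $\Pi$. With probability at least $1-2\delta'$, every set $A$ in the class satisfies

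$$\nu(A)\le2\hat\nu(A)+\frac4j\ln\frac{4\Pi(2j)}{\delta'},$$

and also the same inequality with $\nu$ and $\hat\nu$ exchanged. For a fixed set $E$, Sauer's lemma bounds the growth function of the sets $A=E\cap\{h\ne h'\}$, with $h,h'\in\bar{\mathcal H}$, by $\Pi(2j)\le((2j+1)^d+2)^2$. Thus, if $j\le n+n'$, with probability at least $1-e^{-\ell}$ all these sets satisfy

$$\nu(A)\le2\hat\nu(A)+8\ell/j,\qquad\hat\nu(A)\le2\nu(A)+8\ell/j.\tag{13}$$

**Martingale moments** (Pinelis, 1994, Theorem 4.1). For martingale differences $\xi_s$ and $\ell\ge2$, with an absolute constant $C$,

$$\Big|\sum_s\xi_s\Big|_\ell\le C\sqrt\ell\,\Big|\Big(\sum_s\mathbb E_{s-1}\xi_s^2\Big)^{1/2}\Big|_\ell+C\ell\,\Big|\max_s|\xi_s|\Big|_\ell .\tag{14}$$

If there are at most $n+n'\le e^\ell$ terms, the last norm is at most $e\max_s|\xi_s|_\ell$.

### A.1 Proof of Lemma 1

Put $\zeta=v-v'$. Then

$$\begin{aligned}N\langle F(v)-F(v'),\zeta\rangle_N&=\sum_t\zeta_t^2+\kappa\sum_{s<t}\zeta_s\zeta_t\,\varphi(x_s)\cdot\varphi(x_t)\\&=\sum_t\Big(1-\frac\kappa2\|\varphi(x_t)\|_2^2\Big)\zeta_t^2+\frac\kappa2\Big\|\sum_t\zeta_t\varphi(x_t)\Big\|_2^2\ \ge\ \frac12\sum_t\zeta_t^2 .\end{aligned}$$

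The strictly triangular part of $F$ has entries bounded by $\kappa$, so $F$ is $(1+k)$-Lipschitz. The stated iteration therefore multiplies squared distances by at most $1-1/(4(1+k)^2)$. It has a unique fixed point, and its fixed points are exactly the solutions of (4). ∎

### A.2 Proof of Lemma 2

By the triangle inequality it suffices to treat $h\in\bar{\mathcal H}$. The definition of $L$ gives $2^{-L}\le200(\ell^4/m)^{1/d}$. If $L=0$, then $\|h\|_K^2\le1\le C\tau^2$.

Assume $L\ge1$, so that $2^{-L}\ge100\ell^4/m\ge8\ell^3/m$. The set $E_r$ depends only on earlier batches. Hence, with probability at least $1-Le^{-\ell}$, (13) holds in every round with $E=E_r$ and with additive term at most $2^{-L}$.

On this event we show by induction that $P(E_r)\le2^{-r}$. Given this bound, $\hat P_r(E_r)\le3\cdot2^{-r}$. The packing bound for $\hat P_r(\cdot\mid E_r)$ gives $|\mathcal N_{r,j}|\le(100\cdot2^j)^d$. (If $\hat P_r(E_r)=0$, the nets are singletons.) The support of a link of level $j$ has $\hat P_r$-measure at most $6\cdot2^{-r-j}$, and hence $P$-measure at most $13\cdot2^{-r-j}$. By Markov's inequality,

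$$P(E_{r+1})\le P\|\varphi_r\|_2^2\le\frac{13}\Lambda\sum_{j=1}^{L-r}(100\cdot2^j)^d2^{-r-j}\le\frac{13L}{\Lambda}\,2^{-r-L}\frac m{\ell^4}=2^{-r-1}.$$

Now let $h_r$ be a nearest point to $h$ in $\mathcal N_{r,L-r}$. Then $P(E_r\cap\{h\ne h_r\})\le3\cdot2^{-L}$. Following parents expresses $h_r1_{E_r}$ as a sum of $L-r$ links, one from each level. Therefore

$$\sum_{r<L}h_r1_{E_r\setminus E_{r+1}}=z\cdot\varphi\qquad\text{for some $z$ with }\|z\|_2^2\le L^2\Lambda .$$

This function differs from $h$ on a set of measure at most $(3L+1)2^{-L}$. Since $L\le\log_2m\le\ell$,

$$\|h\|_K^2\le(3L+1)2^{-L}+26L^32^{-L}/\ell^2\le C\tau^2 .\qquad∎$$

### A.3 Proof of Lemma 3

Condition on the pilot. Define, pointwise,

$$(G\psi)(x)=\kappa\,\varphi(x)\cdot P(\varphi\psi).$$

On $L_2(P)$, this operator is self-adjoint, has finite rank, and has spectrum in $[0,1]$. The ridge regression formula gives $\|\psi\|_K^2=\langle\psi,(I+NG)^{-1}\psi\rangle$.

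*Step 1: bounds on iterates.* Put $\psi_j=(I-G)^j\psi$. For $\mu\in[0,1]$ and $j\le N$, the sum $S_j(\mu)=\sum_{i<j}(1-\mu)^i$ satisfies

$$\mu S_j(\mu)\le1,\qquad S_j(\mu)\le\frac{2N}{1+N\mu}.$$

Since $(1-\mu)^{2i}\le(1-\mu)^i$, the spectral theorem gives

$$\sum_{j<N}\|\psi_j\|^2\le2N\|\psi\|_K^2.\tag{15}$$

Next, $\psi_j=\psi-G\chi$ pointwise, where $\chi=S_j(G)\psi$. For every $x$,

$$|G\chi(x)|^2\le\kappa^2\|P(\varphi\chi)\|_2^2=\kappa\langle\chi,G\chi\rangle\le2\kappa N\|\psi\|_K^2 .$$

Thus

$$\|\psi_j\|_\infty\le\Gamma:=\|\psi\|_\infty+\sqrt{2k}\,\|\psi\|_K.\tag{16}$$

*Step 2: a martingale representation.* We have $v_t^*=\omega_t(x_t)$, where

$$\omega_t(x)=\rho(x)-\kappa Z_{t-1}(K_x).$$

The function $\omega_t$ depends only on the target sample and on $x_1,\dots,x_{t-1}$. Hence

$$\xi_t(\psi)=\omega_t(x_t)\psi(x_t)-P(\omega_t\psi)$$

is a martingale difference for the filtration that reveals the target sample first and then the source points in order. Since $P(\omega_t\psi)=Q\psi-Z_{t-1}(G\psi)$,

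$$Z_t(\psi)=Z_{t-1}\big((I-G)\psi\big)+\xi_t(\psi)+(Q-\hat Q)\psi .$$

Iterating this identity yields

$$\frac{Z_t(\psi)}N=\frac1N\sum_{s\le t}\xi_s(\psi_{t-s})+(Q-\hat Q)\bar\psi,\qquad\bar\psi=\frac1N\sum_{j<t}\psi_j.\tag{17}$$

*Step 3: induction on $t$.* Suppose that $\sup_x|\omega_s(x)|_\ell\le2B$ for all $s\le t$. This holds for $t=1$.

The sum of conditional variances of the differences $\xi_s(\psi_{t-s})$ is at most $\sum_sP(\omega_s^2\psi_{t-s}^2)$. By Minkowski's integral inequality and (15), its moment norm of order $\ell/2$ is at most $8B^2N\|\psi\|_K^2$. By (16) and the independence of $x_s$ and $\omega_s$, we have $|\xi_s(\psi_{t-s})|_\ell\le4B\Gamma$. For the target term, (15) and (16) give $Q\bar\psi^2\le2B\|\psi\|_K^2$ and $\|\bar\psi\|_\infty\le\Gamma$.

Apply (14) to each of the two terms of (17). Since $N,n'\ge m/2$ and $\ell\sqrt k/m=m^{-1/2}$,

$$\frac{|Z_t(\psi)|_\ell}N\le C\Big(\sqrt{\frac\ell m}\|\psi\|_K+\frac{\ell\,\Gamma}m\Big)\le C\Big(\sqrt{\frac\ell m}\|\psi\|_K+\frac\ell m\|\psi\|_\infty\Big),$$

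with constants that do not depend on $t$.

Take $\psi=K_x$, for which $\|\psi\|_K\le k^{-1/2}$ and $\|\psi\|_\infty\le1$. Then

$$|\omega_{t+1}(x)-\rho(x)|_\ell\le C\big(\sqrt{\ell k/m}+\ell k/m\big)\le C/\sqrt\ell .$$

For large $C_0$ this is at most $1\le B$, which completes the induction. The bound on $v_t^*-\rho(x_t)$ follows because $x_t$ is independent of $\omega_t$. ∎

### A.4 Proof of Lemma 4

Work on the event of Lemma 2. By Markov's inequality, $|U|>e|U|_\ell$ has probability at most $e^{-\ell}$. Lemma 3 therefore gives

$$\max_t|v_t^*-\rho(x_t)|\le C/\sqrt\ell\le1/B,$$

except with probability $Ne^{-\ell}$. In particular, $v^*\in[0,2B]^N$.

Choose a deterministic $1/m$-net of $\bar{\mathcal H}$ for the distance $P\{h\ne h'\}$, with at most $(32m)^d$ members. By Lemmas 2 and 3, each member $h^\circ$ satisfies

$$|Z_N(h^\circ)|/N\le C\big(\tau\sqrt{\ell/m}+\ell/m\big),$$

except with probability $e^{-\ell}$. For any $h$, a nearest member has $P\{h\ne h^\circ\}\le1/m$ and $Q\{h\ne h^\circ\}\le B/m$. Applying (13) to both samples gives $|Z_N(h-h^\circ)|/N\le C\ell/m$ for all $h$ simultaneously. By (3),

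$$\sup_h|Z_N(h)|/N\le C\varepsilon\big(C_0^{-1/2}+1/\ell\big)\le\varepsilon$$

for large $C_0$. The total failure probability is at most $(L+N+(32m)^d+2)e^{-\ell}\le\delta/4$. ∎

## Appendix B: Proof of Theorem 2

In this appendix constants may depend on $d,\alpha,\beta$, and $n$ is large.

**The family.** The covariate space is the disjoint union of the spaces $\mathbb F_q^d$ over $q=2,4,8,\dots$. The family $\mathcal H$ consists of the indicators of their affine hyperplanes. A shattered set lies in one hyperplane. It is also affinely independent, because a hyperplane contains the affine hull of any of its subsets. Hence it has at most $d$ points.

Fix $q$ with $2n\le q^d\le n^{1+\alpha/2}$, and let $P$ be uniform on $\mathbb F_q^d$. In each parallel class, split the $q$ hyperplanes into pairs. For each pair $(A,A')$, form the function $\sqrt{q/2}\,(1_A-1_{A'})$. This gives functions $\psi_1,\dots,\psi_p$ with $q^d/2\le p\le q^d$ and

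$$P\psi_j=0,\qquad\|\psi_j\|_\infty\le\sqrt q,\qquad\|\psi_j\|_{\mathcal H}\le\sqrt{2q}.$$

They are orthonormal. Indeed, two functions from the same parallel class have disjoint supports, and two from different classes are independent under $P$.

**The prior.** Set

$$\lambda_0=(nq)^{-1/(2+2\beta)},\qquad s=n\lambda_0^{2\beta},\qquad b=n^{-1/2},\qquad a=b\lambda_0^{\alpha-\beta}.$$

Then

$$sq=\lambda_0^{-2},\qquad b\sqrt s=\lambda_0^\beta,\qquad a\sqrt s=\lambda_0^\alpha,\qquad sab=\lambda_0^{\alpha+\beta}.$$

We have $\lambda_0\le(nq)^{-1/4}$. Since $d\ge3$, we also have $q\le\sqrt n$, so that

$$s\ge\sqrt{n/q}\ge n^{1/4},\qquad q/s\le\sqrt{q^3/n}\le n^{\alpha/4}.$$

It follows that $b\sqrt q\le n^{-1/4}$ and $a\sqrt q\le n^{-\alpha/8}$. With $\bar a=\max(a,b)$, we conclude that for some $c>0$,

$$\bar a(\sqrt s+\sqrt q)\le n^{-c}.\tag{18}$$

Put $\pi=s/p$, which tends to zero. Let $\sigma_1,\dots,\sigma_p$ be independent, each equal to $0$ with probability $1-\pi$ and to $\pm1$ with probability $\pi/2$ each. Define $g=\sum_j\sigma_j\psi_j$.

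For each $x\in\mathbb F_q^d$ we have $\sum_j\psi_j(x)^2=p$, so $g(x)$ has variance $s$. By (18), Bernstein's inequality and a union bound, the event

$$\mathcal G=\big\{s/2\le\|g\|^2\le2s,\ \ \bar a\|g\|_\infty\le1/2\big\}$$

fails with probability at most $e^{-n^{c'}}$, for some $c'>0$. For each $j$, the same bound holds for the failure of $\bar a\|g-\sigma_j\psi_j\|_\infty\le1/4$. Our prior is the law of $\sigma$ conditioned on $\mathcal G$.

For $0\le a'\le a$, *experiment $a'$* has $\rho=1+bg$ and outcomes in $\{-1,1\}$ with regression $f=a'g$. Its estimand is

$$\theta=a'b\|g\|^2\ge sa'b/2 .$$

These distributions belong to $\mathcal M$. To see this, note that on $\mathcal G$ we have $\|g\|\le3\sqrt s$ and $\|g\|_{\mathcal H}\le2s\sqrt{2q}\le3\sqrt s/\lambda_0$. Approximating $f$ by $0$ or by itself bounds the left side of (2) by

$$3\lambda_0^\alpha\min(1,\lambda/\lambda_0)\le3\lambda^\alpha .$$

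Approximating $\rho$ by $1$ or by itself gives the bound $\lambda+3\lambda^\beta\le4\lambda^\beta$.

**Lemma 5.** *In experiment $a'\le\min(a,b)$, the posterior mean $\hat g=\mathbb E[g\mid\text{all data}]$ satisfies $\mathbb E\|\hat g\|^2\le Cs^2/p$.*

*Proof.* First use the unconditioned law of $\sigma$. Whenever $\bar a\|g\|_\infty>1/2$, generate the data from $\rho=1$ and $f=0$.

Fix $j$, and reveal all coordinates of $\sigma$ except $\sigma_j$. By Jensen's inequality, this can only increase the second moment of the posterior mean of $\sigma_j$. Suppose that $\bar a\|g-\sigma_j\psi_j\|_\infty\le1/4$. By (18), all three values of $\sigma_j$ then give $\bar a\|g\|_\infty\le1/2$.

Let $L_\pm$ be the likelihood ratios of $\sigma_j=\pm1$ against $\sigma_j=0$, and let $\mathbb E_0$ denote expectation under $\sigma_j=0$. The $\chi^2$-divergence is at most $2b^2$ for one target observation and at most $2a'^2$ for one source observation. Hence $\mathbb E_0L_\pm^2\le(1+2/n)^{2n}\le e^4$.

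The marginal likelihood ratio is $D=1-\pi+\frac\pi2(L_++L_-)\ge\frac12$. The posterior mean of $\sigma_j$ is $\frac\pi2(L_+-L_-)/D$, and its second moment is

$$\frac{\pi^2}4\,\mathbb E_0\frac{(L_+-L_-)^2}{D}\le e^4\pi^2 .$$

Summing over $j$ gives $\mathbb E\|\hat g\|^2\le e^4s^2/p+pe^{-n^{c'}}$.

It remains to condition on $\mathcal G$. Under either prior,

$$\mathbb E\|\hat g\|^2=\sup_z\mathbb E\big[2\langle z,g\rangle-\|z\|^2\big],$$

where $z$ ranges over data-dependent functions with $\|z\|^2\le p$. The integrand is bounded by $3p$ in absolute value. Conditioning changes the joint law by at most $e^{-n^{c'}}$ in total variation. It therefore changes the supremum by at most $6pe^{-n^{c'}}=o(s^2/p)$. ∎

Write $\mathcal R$ for the risk of the estimator under consideration.

**Part 1.** Use experiment $a$, and let $V_0=\mathbb E\|\mathbf w\|_2^2/n$, averaged over the prior. The joint law of $\sigma$ and the covariates is the same as in experiment $0$. The posterior mean of $g$ given the covariates is therefore the function $\hat g$ of Lemma 5 for $a'=0$. It depends only on the target sample, which is independent of the source covariates. By the Cauchy–Schwarz inequality,

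$$\mathbb E\hat\theta=a\,\mathbb E\,\frac1n\sum_iw_i\hat g(x_i)\le a\sqrt{V_0\,\mathbb E\|\hat g\|^2}\le C\,sab\sqrt{V_0n/p}.$$

Since $\theta\ge sab/2$, there is $c_1>0$ such that

$$V_0\le c_1p/n\quad\Longrightarrow\quad\mathcal R\ge\lambda_0^{\alpha+\beta}/4.\tag{19}$$

Choose the smallest $q$ with $q^d\ge2n\max(1,V/c_1)$. Then $V_0\le V\le c_1p/n$ and $\lambda_0^{\alpha+\beta}\asymp n^{-\gamma}$, with constants that also depend on $V$. This proves part 1.

**Part 2.** In experiment $a$, each outcome has conditional variance at least $3/4$. Outcome-free weights therefore satisfy $\mathcal R^2\ge3V_0/(4n)$. Combining this with (19) gives

$$\mathcal R\ge c\min\big\{\lambda_0^{\alpha+\beta},\sqrt p/n\big\}.\tag{20}$$

By assumption $\gamma<1/2$. Choose $0<2\eta<\min(\alpha/2,\,1/2-\gamma)$ and $q^d\asymp n^{1+2\eta}$. Then

$$\sqrt p/n\asymp n^{-1/2+\eta},\qquad \lambda_0^{\alpha+\beta}\ge cn^{-\gamma-\eta}\ge cn^{-1/2+\eta},$$

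which proves part 2.

**Part 3.** If $\alpha\ge\beta$, then $a\le b$. Let $a'=\min\{a,\,c_2\sqrt p/(s\sqrt n)\}$. Compare the laws $\mathbb P_{a'}$ and $\mathbb P_0$ of the data in experiments $a'$ and $0$, each averaged over the prior.

Reveal the target sample first, and then the source pairs in order. The target sample has the same law in both experiments, and each $x_i$ is uniform given the past. Under $\mathbb P_{a'}$, the conditional mean of $y_i$ given the past and $x_i$ is $a'\hat g_{i-1}(x_i)$, where $\hat g_{i-1}$ is the posterior mean of $g$ given the past. Under $\mathbb P_0$ this conditional mean is zero.

A random sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The chain rule, Jensen's inequality and Lemma 5 give

$$\mathrm{KL}(\mathbb P_{a'}\,\|\,\mathbb P_0)\le a'^2\sum_{i=1}^n\mathbb E\|\hat g_{i-1}\|^2\le\frac{Cna'^2s^2}p\le\frac12$$

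for small $c_2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The estimand is $0$ in one experiment and at least $sa'b/2$ in the other. Le Cam's testing argument therefore gives $\mathcal R\ge c\,sa'b$ for every estimator. This is (20), and the choice of $q$ in part 2 completes the proof. ∎
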